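# Between Generic and Global Identifiability: A Topological Index for the Conditioning of Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dynamical networks with a known graph, in which every node is excited and only some nodes are measured. A network that is generically but not globally identifiable can be arbitrarily ill-conditioned, and we ask how often this happens. We introduce an integer $\kappa$, the *simplification index*, obtained by applying the graph simplification process to vertex cuts. For a fixed graph and random transfer functions of fixed orders, the worst-frequency condition number of identification exceeds $t$ with probability at most of order $t^{-\kappa}$, up to logarithms. This holds for every bounded density on a compact parameter set where the transfer functions have no poles or zeros on the unit circle and all subnetworks are nonsingular there. The exponent is attained for every such graph and all orders. We also show that $\kappa$ is the codimension of the set of constant network matrices that violate the rank condition for identifiability. Deciding whether $\kappa\le k$ takes polynomial time for fixed $k$, and is NP-complete in general.

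## I. Introduction

Many interconnected systems can be modelled by a directed graph whose nodes carry signals and whose edges carry transfer functions, or *modules* [1]. We consider such networks in the setting of [2], [3]: the graph is known, all nodes are excited, and a subset of the nodes is measured.

Two notions of identifiability have been characterized in this setting. Hendrickx, Gevers and Bazanella [2] described *generic* identifiability, which concerns almost all network matrices, by vertex-disjoint paths. Van Waarde, Tesi and Camlibel [3] described *global* identifiability, which concerns all network matrices, by their graph simplification process. Later work treats partial excitation, informativity and local identifiability [4]–[7]. These results decide whether the modules are determined by exact data.

The two notions can be far apart. There are graphs for which two sensors give generic identifiability, while global identifiability needs about a third of the nodes to be measured. To choose between them, one must know the risk in settling for the weaker notion. The exceptional networks have measure zero, but networks close to them amplify estimation errors enormously. We therefore ask: *how likely is a generically identifiable network to be nearly unidentifiable, and can this be read from its graph?*

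Related questions have been studied for problems in numerical analysis [8], for partial correlations in graphical models [9], and for structured random matrices [10]. Condition numbers for reconstructing network trajectories appear in [11]. Recently, Han and Liang [12] computed codimensions of the loci on which zero forcing fails for symmetric matrices. To our knowledge, the question above has not been addressed.

Our contributions are as follows.

1. We introduce the simplification index $\kappa$. Generic identifiability means $\kappa\ge1$, and global identifiability means $\kappa=\infty$. Intermediate values give the codimension of the exceptional constant network matrices.
2. We prove that $\kappa$ is the sharp tail exponent of the worst-frequency condition number, for the random networks with zero-free modules specified in Section III. If modules may vanish on the unit circle, the exponent is instead an ordinary connectivity number $\kappa_0\le\kappa$.
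3. We test $\kappa\le k$ in polynomial time for fixed $k$, and prove that computing $\kappa$ is NP-hard.

Section II fixes notation, Section III states the problem, and Section IV reduces it to one about singular values. The index is introduced in Section V. Sections VI and VII contain the main results, which are compared with earlier work in Section VIII. Section IX concludes.

## II. Preliminaries

### A. Matrices and estimates

We write $A_{M,N}$ for the submatrix of $A$ with rows $M$ and columns $N$, and $A_{\bullet i}$ for column $i$. The $j$-th unit row vector is $\mathbf 1_j$. Norms are Euclidean or spectral, and $\sigma_{\min}(A):=\min_{\|x\|=1}\|Ax\|$. For a rational matrix, rank is taken over $\mathbb R(z)$, and $\|A\|_\infty:=\max_{|z|=1}\|A(z)\|$.

The notation $a\lesssim b$ means that $a$ is at most a constant times $b$. The constant may depend on the graph, the model orders, and the compact set or distribution under discussion.

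### B. Graph theory

Let $\mathcal G=(V,E)$ be a simple directed graph with $n$ nodes and at least one edge. The out- and in-neighbours of node $i$ form the sets $N_i^+$ and $N_i^-$, and $N^+(Y):=\bigcup_{j\in Y}N_j^+$.

Throughout, $U,W\subseteq V$ and $U\neq\emptyset$. A set $X$ is a *cut* if it meets every path from $U$ to $W$, including paths of length zero. Cuts may intersect $U$ and $W$, and $W$ is itself a cut. By Menger's theorem, there are $|U|$ vertex-disjoint paths from $U$ to $W$ exactly when every cut has at least $|U|$ nodes.

The *graph simplification process* [3], applied to a set $X$ with respect to $U$, repeats two operations while they have an effect.

1. Delete the edges that leave nodes of $X$.
2. If a node of $X\setminus U$ has a unique in-neighbour reachable from $U$, substitute this in-neighbour for it in $X$.

We write $D(X)$ for any resulting set. Note that $|D(X)|\le|X|$.

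## III. Problem statement and motivation

Consider the network
$$w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=w_C(t),$$
where $q$ is the forward shift, $r$ is a known excitation, $v$ is a disturbance, and $C\subseteq V$ is the set of measured nodes. For an edge $e=(j,i)$ we write $G_e:=G_{ij}$. As in [3], the matrix $G(z)$ is *admissible* if:

- **P1.** Its entries are proper real rational functions.
- **P2.** It is *consistent* with $\mathcal G$, meaning that $G_{ij}\ne0$ exactly when $(j,i)\in E$.
- **P3.** All principal minors of $I-G(\infty)$ are nonzero.

Put $T:=(I-G)^{-1}$. Experiments provide an estimate of $T_{C,V}$. The pair $(i,N_i^+)$ is *globally identifiable* if $T_{C,V}$ determines $G_{\bullet i}$ among admissible matrices, for every admissible $G$. It is *generically identifiable* if this holds for almost all $G$, in the sense of [2]. The graph is identifiable in either sense if all these pairs are. We only consider nodes $i$ with $N_i^+\ne\emptyset$.

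**Example 1.** Take $m$ source nodes, each with two out-neighbours of its own. Join each of these $2m$ nodes to the same $k+1\ge2$ measured sinks. The case $m=k=1$ is the motivating example of [2], [3]. The graph is generically identifiable for every $k$. Global identifiability requires a further sensor in each of the $m$ pairs, however large $k$ is. Thus neither notion registers any benefit from increasing $k$.

To quantify such a benefit, we use the identity
$$T(\bar G)-T(G)=T(G)(\bar G-G)T(\bar G).\tag{1}$$
It shows that a perturbation $\Delta$ of $G$ changes the measured transfer matrix by $T_{C,V}\Delta T$, to first order.

**Definition 1.** Suppose that $G$ and $T$ have no poles on the unit circle. The *condition number* of node $i$ is
$$\gamma_i(G):=\sup_\Delta\frac{\|\Delta_{\bullet i}\|_\infty}{\|T_{C,V}\Delta T\|_\infty},$$
where $\Delta$ ranges over stable proper real rational matrices supported on the edges, with $\Delta_{\bullet i}\neq0$. The condition number of the network is $\gamma:=\max_i\gamma_i$.

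As in [3], the orders of the modules are not assumed known, so $\Delta$ may have any order. Orders enter only in describing how the true network is drawn. For each edge, fix integers $\tau_e,d_e,d_e'\ge0$ and put
$$G_e(z;\theta)=z^{-\tau_e}\,\frac{b_{e,0}+b_{e,1}z^{-1}+\dots+b_{e,d_e}z^{-d_e}}{1+a_{e,1}z^{-1}+\dots+a_{e,d'_e}z^{-d'_e}},\tag{2}$$
where the real vector $\theta$ collects all coefficients. Constant matrices are the case $\tau_e=d_e=d_e'=0$.

**Definition 2.** A compact parameter set $\Theta$ is *regular* if the denominators in (2) and all principal minors of $I-G(z;\theta)$ are nonzero for $\theta\in\Theta$ and $|z|=1$. It is *zero-free* if, in addition, no module vanishes there.

These are frequency-wise versions of P3 and P2. Our standard example is the set $\Theta_\eta$ defined by
$$\sum_l|a_{e,l}|\le\tfrac12,\qquad \eta\le|G_e(z;\theta)|\le\tfrac1n\qquad(e\in E,\ |z|=1).$$
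Its networks are stable and satisfy $\|G\|_\infty<1$. Hence $\Theta_0$ is regular, and $\Theta_\eta$ is zero-free for $\eta>0$.

**Problem 1.** For random $\theta$, determine from $\mathcal G$ and $C$ the exponent with which $\mathbb P(\gamma\ge t)$ decays as $t\to\infty$.

## IV. Rank and singular value conditions

We first recall the known results. The pair $(i,N_i^+)$ is generically identifiable if and only if there are $|N_i^+|$ vertex-disjoint paths from $N_i^+$ to $C$ [2, Cor. 5.1]. It is globally identifiable if and only if $T_{C,N_i^+}$ has full column rank for all admissible $G$ [3, Lemma 1]. The latter condition is decided by the following theorem.

**Theorem 1** ([3, Thm. 1]). *Let $X\subseteq V$. Then $\operatorname{rank}T_{X,U}=|U|$ for all admissible $G$ if and only if $U\subseteq D(X)$.*

In particular, this inclusion does not depend on the choices made in the process. The quantitative counterpart of the rank is
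$$\sigma_{W,U}:=\min_{|z|=1}\sigma_{\min}\big(T_{W,U}(z)\big).$$

**Lemma 1.** *Under the assumption of Definition 1,*
$$\frac{1}{\|T\|_\infty\,\sigma_{C,N_i^+}}\le\gamma_i\le\frac{\|I-G\|_\infty}{\sigma_{C,N_i^+}}.$$

The proof is in Appendix A. On a regular set both norms are bounded. Problem 1 therefore asks for the probability that $\sigma_{W,U}$ is small.

## V. The simplification index

Generic identifiability depends on the sizes of all cuts. Global identifiability depends on the simplification of one cut, namely $W$. We combine the two by looking for the smallest cut on which simplification fails.

**Definition 3.** The *simplification index* and the *connectivity index* of $(U,W)$ are
$$\kappa(U,W):=\min\{|X|-|U|+1 : X\text{ is a cut},\ U\not\subseteq D(X)\},$$
$$\kappa_0(U,W):=\min\{|X|-|U|+1 : X\text{ is a cut},\ U\not\subseteq X\},$$
where $\min\emptyset=\infty$.

For the proofs, it is convenient to describe a cut by the nodes on its $U$-side. For $Y\subseteq V$, put
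$$R(Y):=(Y\cup N^+(Y))\setminus U,\qquad c(Y):=|R(Y)|-|Y|+1.$$
Thus $R(Y)$ indexes the rows of $I-G$ outside $U$ that involve the columns $Y$. Equivalently,
$$c(Y)=|R(Y)\setminus Y|-|Y\cap U|+1.\tag{3}$$

**Definition 4.** A nonempty set $S$ is *rooted* if each of its nodes can be reached from $S\cap U$ by a path inside $S$. A rooted set is a *fort* if no node outside $S\cup U$ has exactly one in-neighbour in $S$.

This is a rooted variant of the forts used in zero forcing [13]. If $S$ is rooted, then $R(S)=N^+(S)\setminus U$. The next lemma expresses graph simplification in these terms.

**Lemma 2.** *Every $Y\subseteq V$ has a subset $Y^\circ$ that is empty or a fort, contains all forts contained in $Y$, and satisfies $c(Y^\circ)\le c(Y)$.*

*Proof.* Apply the following two deletions for as long as possible.

First, delete the set $Y'$ of nodes that cannot be reached from $Y\cap U$ inside $Y$. These nodes lie outside $U$ and have no in-neighbour in $Y\setminus Y'$, so they also leave $R(Y)$.

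Second, if some $v\notin Y\cup U$ has a unique in-neighbour $j\in Y$, delete $j$. Then $v$ leaves $R(Y)$.

Neither deletion increases $c$ or removes a node of a fort contained in $Y$. The final set is empty or a fort. ∎

Call a nonzero vector $w$ a *response* of $G$ if
$$((I-G)w)_{V\setminus U}=0.\tag{4}$$
The responses are the vectors $T_{V,U}x$ with $x\neq0$. Hence $T_{W,U}$ loses column rank exactly when some response vanishes on $W$.

**Lemma 3.** *(a) Let $G$ be a consistent matrix over any field, and suppose that all principal minors of $I-G$ are nonzero. Then the support of every response is a fort.*

*(b) Every fort is the support of a response of a real constant admissible matrix.*

*Proof.* (a) Let $S$ be the support of $w$, and let $S'$ be the part that cannot be reached from $S\cap U$ inside $S$. The rows $S'$ of (4) read $(I-G)_{S',S'}w_{S'}=0$, so $S'$ is empty. If $v\notin S\cup U$ had a unique in-neighbour $j\in S$, row $v$ would give $G_{vj}w_j=0$, which is impossible.

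(b) Choose a spanning forest of the fort $S$, directed away from the roots $S\cap U$. Let $G^0$ equal $1/(2n)$ on its edges and zero elsewhere. Put $w_j=(2n)^{-\operatorname{depth}(j)}$ on $S$, and $w_j=0$ elsewhere. The affine space
$$\mathcal A_S:=\{G\in\mathbb R^E:\ (4)\text{ holds for this }w\}$$
contains $G^0$.

No edge coordinate $G_{vj}$ vanishes identically on $\mathcal A_S$. It is unconstrained if $v\in U$ or $j\notin S$. It can be varied if $v$ has a second in-neighbour in $S$. In the remaining case $v\in S$, because $S$ is a fort, and then $G_{vj}=w_v/w_j\ne0$.

Consistent matrices are therefore open and dense in $\mathcal A_S$. Those near $G^0$ have entries of modulus less than $1/n$, so they are admissible. ∎

**Proposition 1.** *We have*
$$\kappa=\min\{c(S):S\subseteq V\setminus W\text{ is a fort}\},\qquad \kappa_0=\min\{c(S):S\subseteq V\setminus W\text{ is rooted}\}.$$
*Moreover:*

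1. *$\kappa\ge1$ if and only if there are $|U|$ vertex-disjoint paths from $U$ to $W$. The same holds for $\kappa_0$.*
2. *$\kappa=\infty$ if and only if $U\subseteq D(W)$. Otherwise $\kappa\le|W|-|U|+1$.*

*Proof.* By Theorem 1 and Lemma 3, $U\not\subseteq D(X)$ if and only if some fort is disjoint from $X$.

Let $S\subseteq V\setminus W$ be rooted, and put $X=(R(S)\setminus S)\cup(U\setminus S)$. The first node outside $S$ on any path from $U$ to $W$ lies in $X$. So $X$ is a cut. It is disjoint from $S$, and $|X|-|U|+1=c(S)$ by (3). We have $U\not\subseteq X$, and also $U\not\subseteq D(X)$ if $S$ is a fort.

Conversely, let $X$ be a cut, and let $Y$ be the set reachable from $U\setminus X$ without entering $X$. Then $Y\cap W=\emptyset$, $Y\cap U=U\setminus X$ and $R(Y)\setminus Y\subseteq X\setminus U$. Hence $c(Y)\le|X|-|U|+1$. If $U\not\subseteq X$, then $Y$ is rooted. If $U\not\subseteq D(X)$, then $Y$ contains a fort, so $Y^\circ$ is a fort with $c(Y^\circ)\le c(Y)$. This proves both formulas.

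Statement 1 follows from Menger's theorem and $|D(X)|\le|X|$. Statement 2 follows from the first formula and from the choice $X=W$. ∎

**Example 2.** For a source $i$ in Example 1, the only fort avoiding $C$ is $N_i^+$. Hence $\kappa(N_i^+,C)=k$.

Extra sensors do not always raise the index. Take the layers $U=\{1\}$, $\{2\}$, $\{3,4\}$, $\{5,6\}$ and $W$, where $|W|\ge2$, with all edges from each layer to the next. The cuts $\{2\}$ and $\{3,4\}$ simplify to $U$, but $\{5,6\}$ does not. Thus $\kappa_0=1$ and $\kappa=2$, whatever the size of $W$.

## VI. Small singular values of transfer matrices

In this section we write $\kappa=\kappa(U,W)$ and $\kappa_0=\kappa_0(U,W)$. The following theorem is our central result.

**Theorem 2.** *Fix any orders in (2), and let $0<\varepsilon<1/2$.*

*(a) Suppose that $1\le\kappa<\infty$. If $\theta$ has a bounded density supported on a zero-free set, then*
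$$\mathbb P(\sigma_{W,U}\le\varepsilon)\lesssim\varepsilon^\kappa\log^n(1/\varepsilon).$$

*(b) Suppose that $1\le\kappa<\infty$. For each sufficiently small $\eta>0$, the uniform distribution on $\Theta_\eta$ satisfies*
$$\mathbb P(\sigma_{W,U}\le\varepsilon)\gtrsim\varepsilon^\kappa.$$

*(c) Suppose that $1\le\kappa_0<\infty$. With $\kappa_0$ in place of $\kappa$, the upper bound holds for every bounded density on a regular set, and the lower bound holds for the uniform distribution on $\Theta_0$.*

The proof requires three lemmas. The first converts a small singular value into conditions that can be examined one edge at a time.

An *elimination list* is a sequence $(e_1,h_1),\dots,(e_r,h_r)$, with $0\le r\le n$, in which the $e_k$ are distinct edges. Each $h_k$ is a quotient of polynomials in the entries $G_e$ with $e\notin\{e_k,\dots,e_r\}$. We call $h_k$ *defined* where its denominator is nonzero.

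**Lemma 4.** *Let $1\le\kappa<\infty$. Let $K\subset\mathbb C^E$ be a compact set of consistent matrices on which no principal minor of $I-G$ vanishes. There is a finite family of elimination lists with the following property. If $G\in K$, $0<\varepsilon<1$ and $\sigma_{\min}(T_{W,U})\le\varepsilon$, then some list in the family is defined at $G$ and satisfies*
$$\prod_{k=1}^r|G_{e_k}-h_k(G)|\lesssim\varepsilon^\kappa.\tag{5}$$
*If the entries $G_e$ may vanish on $K$, the same statement holds with $\kappa_0$ in place of $\kappa$.*

*Proof.* We may assume that $\varepsilon$ is small, since otherwise the empty list suffices.

Take a unit vector $x$ with $\|T_{W,U}x\|\le\varepsilon$. The response $T_{V,U}x$ has norm $\gtrsim1$. Set its entries in $W$ to zero, rescale so that the largest modulus is one, and then set all entries of modulus less than $\varepsilon$ to zero. The resulting vector $w$ has support $S\subseteq V\setminus W$ and satisfies
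$$\max_j|w_j|=1,\qquad |w_j|\ge\varepsilon\ \ (j\in S),\qquad\|((I-G)w)_{V\setminus U}\|\lesssim\varepsilon.\tag{6}$$
Enumerate $N^+(S)\setminus U$ as $v_1,\dots,v_r$. Let $j_k$ be an in-neighbour of $v_k$ that maximizes $|w_j|$, and put $e_k=(j_k,v_k)$. Define
$$\Phi:=\varepsilon\prod_{j\in S}\frac{|w_j|}{\varepsilon}\prod_{k=1}^r\frac{\varepsilon}{|w_{j_k}|}.$$
We show first that $\Phi\lesssim\varepsilon^\kappa$, and then that $\Phi$ bounds the product in (5) up to a constant.

*Step 1.* Consider the level sets $S_t:=\{j:|w_j|\ge t\}$ for $\varepsilon<t\le1$. Since $v_k\in N^+(S_t)$ exactly when $|w_{j_k}|\ge t$,
$$-\log\Phi=\int_\varepsilon^1\big(|N^+(S_t)\setminus U|-|S_t|+1\big)\frac{dt}{t}.\tag{7}$$
Fix a large constant $\Lambda$. Call $t$ *good* if $t\ge\Lambda\varepsilon$ and no $|w_j|$ lies in $[t/\Lambda,t)$. The other values of $t$ have $dt/t$-measure at most $(n+1)\log\Lambda$.

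For good $t$, let $w^t$ be $w$ with its entries outside $S_t$ set to zero. By (6),
$$\|((I-G)w^t)_{V\setminus U}\|\lesssim t/\Lambda,\tag{8}$$
with a constant independent of $\Lambda$.

Suppose that the part $S'$ of $S_t$ that cannot be reached from $S_t\cap U$ inside $S_t$ is nonempty. The rows $S'$ in (8) equal $(I-G)_{S',S'}w_{S'}$, which has norm $\gtrsim t$ by compactness. For large $\Lambda$ this contradicts (8), so $S_t$ is rooted.

Similarly, suppose that $v\notin S_t\cup U$ has a unique in-neighbour $j\in S_t$. Row $v$ in (8) then has modulus $|G_{vj}w_j|\gtrsim t$, again a contradiction. So $S_t$ is a fort. This is the only place where we use that the entries $G_e$ do not vanish on $K$.

By Proposition 1, the integrand in (7) is at least $\kappa$ for good $t$, or at least $\kappa_0$ if entries may vanish. It is always at least $-n$. Hence $\Phi\lesssim\varepsilon^\kappa$, respectively $\Phi\lesssim\varepsilon^{\kappa_0}$.

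*Step 2.* We use submatrices of maximal volume, a standard device [14]. Put $s=|S|$ and $m_k=(I-G)_{v_k,S}$. Let $A_k$ be the matrix with $s$ columns whose rows are
$$\mathbf 1_j/|w_j|\quad(j\in S),\qquad m_1/\varepsilon,\ \dots,\ m_k/\varepsilon.$$
Let $\mu_k$ be the largest modulus of an $s\times s$ minor of $A_k$. Then $\mu_0=\prod_{j\in S}|w_j|^{-1}$.

By (6), the entries of $A_r$ are $O(1/\varepsilon)$ and those of $A_rw_S$ are $O(1)$. Take a column $j$ with $|w_j|=1$ and replace it by $A_rw_S$. This preserves the modulus of every $s\times s$ minor, so
$$\mu_r\lesssim\varepsilon^{1-s}.\tag{9}$$

Fix $k$, and choose an $s\times s$ submatrix $B$ of $A_{k-1}$ with $|\det B|=\mu_{k-1}>0$. We have $w_S=B^{-1}(Bw_S)$ and $\|Bw_S\|\lesssim1$. Hence some column $y$ of $B^{-1}$ satisfies $|y_{j_k}|\gtrsim|w_{j_k}|$. Replacing the corresponding row of $B$ by $m_k/\varepsilon$ multiplies the determinant by $m_ky/\varepsilon$. Therefore
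$$\Big|\frac{m_ky}{y_{j_k}}\Big|\lesssim\frac{\varepsilon}{|w_{j_k}|}\,\frac{\mu_k}{\mu_{k-1}}.\tag{10}$$
The left side equals $|G_{e_k}-h_k|$, where
$$h_k:=\sum_{j\in S\setminus\{j_k\}}(m_k)_j\,\frac{y_j}{y_{j_k}}.$$

The vector $y$ spans the kernel of the other $s-1$ rows of $B$, and this kernel does not depend on how those rows are scaled. By Cramer's rule, $y_j/y_{j_k}$ is, up to sign, a quotient of minors of a matrix formed from unit rows and some of $m_1,\dots,m_{k-1}$. Its denominator is nonzero at $G$. Thus $h_k$ does not involve $G_{e_k},\dots,G_{e_r}$, and only finitely many lists can arise.

Multiplying (10) over $k$ and using (9) bounds the product in (5) by a constant times $\Phi$. ∎

The second lemma allows us to treat all frequencies at once. For $Z\subseteq\mathbb C$, let $\ell(Z)$ be the infimum of the sums of diameters over countable covers of $Z$. This is the one-dimensional Hausdorff content, and it is countably subadditive.

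**Lemma 5.** *Let $g$ be a rational function of degree at most $d$. For every $Z\subseteq\mathbb C$ and $\delta>0$,*
$$\int_{\mathbb R}\ell\big(\{z\in Z:|g(z)-b|\le\delta\}\big)\,db\lesssim\delta\,\ell(Z).$$
*The integral is an upper integral, and the constant depends only on $d$.*

The proof is in Appendix B. The third lemma supplies enough rank-deficient matrices for the lower bound.

**Lemma 6.** *Let $1\le\kappa<\infty$. There is a nonempty smooth submanifold of $\mathbb R^E$ of codimension $\kappa$ on which $\operatorname{rank}T_{W,U}<|U|$ and $0<|G_e|<1/n$ for all $e$.*

*Proof.* Choose $S$ inclusion-minimal among the forts in $V\setminus W$ with $c(S)=\kappa$, and write $R=R(S)$. Take $w$, $G^0$ and $\mathcal A_S$ from the proof of Lemma 3(b). We first find $G^*\in\mathcal A_S$ for which $(I-G^*)_{R,S}$ has a one-dimensional kernel.

For $v\in R$, put $S_v=S\cap(N_v^-\cup\{v\})$. Since $S$ is a fort, $|S_v|\ge2$. For $B\subseteq S$, let $\nu(B)$ count the $v\in R$ with $S_v\subseteq B$. Then $\nu(S)=|S|+\kappa-1\ge|S|$. Choose a minimal nonempty $B\subseteq S$ with $\nu(B)\ge|B|$. We have
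$$c(S\setminus B)=\kappa-\nu(B)+|B|\le\kappa.$$
By Lemma 2 and the minimality of $S$, the set $S\setminus B$ contains no fort.

Select a set $R_0$ of $|B|-1$ nodes $v\in R$ with $S_v\subseteq B$. Let $L_v$ be the space of real row vectors that are supported on $S_v$ and annihilate $w_S$. By Rado's theorem [15], the spaces $L_v$, $v\in R_0$, have linearly independent representatives if
$$\dim\sum_{v\in J}L_v\ge|J|\qquad\text{for all }J\subseteq R_0.$$
To check this, note that $L_v$ is spanned by the vectors $\mathbf 1_j/w_j-\mathbf 1_l/w_l$ with $j,l\in S_v$. So each connected component $B'$ of the hypergraph $(S_v)_{v\in J}$ contributes $|B'|-1$ to the dimension. It also accounts for at most $|B'|-1$ members of $J$. This follows from the minimality of $B$ if $B'\neq B$, and from $|R_0|=|B|-1$ otherwise.

For $v\in R_0\cap S$, perturb and rescale the representative within $L_v$ so that its $v$-th entry is one. The representatives are then the rows of $(I-G)_{R_0,S}$ for some $G\in\mathcal A_S$. These rows are consequently independent on a dense open subset of $\mathcal A_S$. Choose a consistent $G^*$ in this subset, with entries of modulus less than $1/n$.

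Suppose that $(I-G^*)_{R,S}x=0$. The rows $R_0$ force $x_B=\lambda w_B$ for some $\lambda$. Extended by zero, $x-\lambda w_S$ satisfies (4) and is supported in $S\setminus B$. It vanishes by Lemma 3(a). The kernel is therefore spanned by $w_S$.

Now fix $j_0\in S$, and consider near $(G^*,w_S)$ the set
$$\{(G,x)\in\mathbb R^E\times\mathbb R^S:\ x_{j_0}=w_{j_0},\ (I-G)_{R,S}x=0\}.$$
Equation $v\in R$ can be solved for an entry $G_{vj}$ with $j\in S$, and this entry occurs in no other equation. The set is thus a manifold of dimension $|E|+|S|-1-|R|=|E|-\kappa$.

A tangent vector $(0,\dot x)$ at $(G^*,w_S)$ satisfies $(I-G^*)_{R,S}\dot x=0$ and $\dot x_{j_0}=0$, so it is zero. Hence the projection to $\mathbb R^E$ is an immersion at this point. The image of a small neighbourhood is the required submanifold. ∎

*Proof of Theorem 2.* **(a)** Let $\Theta$ be the zero-free set. Apply Lemma 4 to
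$$K=\{G(z;\theta):|z|=1,\ \theta\in\Theta\}.$$
If $\sigma_{W,U}\le\varepsilon$, some list satisfies (5) at a point of the unit circle.

Delete from this list the pairs whose factor exceeds one. For each remaining pair, let $\delta_k$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least as large as both its factor and $\varepsilon^\kappa$. Then $\prod_k\delta_k\lesssim\varepsilon^\kappa$. There are $O(\log^n(1/\varepsilon))$ possibilities for the list and the numbers $\delta_k$. Fix one of them.

Let $Z_0(\theta)$ be the annulus $1\le|z|\le2$, with the zeros of the denominators in (2) removed. Let $Z_k(\theta)$ consist of those $z\in Z_{k-1}(\theta)$ at which $h_k(G(z;\theta))$ is defined and
$$|G_{e_k}(z;\theta)-h_k(G(z;\theta))|\le\delta_k.\tag{11}$$
Let $\Omega$ be the set of $\theta\in\Theta$ for which $Z_r(\theta)$ meets the unit circle. It is the intersection of $\Theta$ with a semialgebraic set, and so is measurable. As the density is bounded, it suffices to prove
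$$\operatorname{vol}\Omega\lesssim\prod_k\delta_k.\tag{12}$$

We first average over the radius of the circle. For $\lambda\in[1,2]$, obtain $\theta^\lambda$ from $\theta$ by multiplying $b_{e,l}$ by $\lambda^{-\tau_e-l}$ and $a_{e,l}$ by $\lambda^{-l}$. Then $G(z;\theta^\lambda)=G(\lambda z;\theta)$, and the linear map $\theta\mapsto\theta^\lambda$ does not increase volume. Choose a cube $\Pi$ containing every $\theta$ with $\theta^\lambda\in\Theta$ for some $\lambda\in[1,2]$. By Fubini's theorem,
$$\operatorname{vol}\Omega\le\int_\Pi f(\theta)\,d\theta,\qquad f(\theta):=\operatorname{meas}\{\lambda\in[1,2]:\theta^\lambda\in\Omega\}.$$
If $\theta^\lambda\in\Omega$, then $Z_r(\theta)$ meets the circle of radius $\lambda$. Since $z\mapsto|z|$ is 1-Lipschitz, $f(\theta)\le\ell(Z_r(\theta))$.

Next we integrate over the coefficients $b_k:=b_{e_k,0}$. By the definition of an elimination list, neither $Z_{k-1}$ nor $h_k$ depends on $b_k,\dots,b_r$. Write $G_{e_k}=b_k\varphi+\psi$, where $\varphi$ and $\psi$ do not depend on $b_k$. For $\theta\in\Pi$, the denominators in (2) are bounded above on the annulus, so $|\varphi|\gtrsim1$ on $Z_0$. Thus (11) implies
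$$|b_k-g(z)|\lesssim\delta_k,\qquad g:=\frac{h_k(G(\cdot\,;\theta))-\psi}{\varphi}.$$
Here $g$ is a rational function of bounded degree that does not depend on $b_k$. (If the denominator of $h_k$ vanishes identically in $z$, then $Z_k$ is empty.) Lemma 5 gives
$$\int\ell(Z_k)\,db_k\lesssim\delta_k\,\ell(Z_{k-1}).$$
Integrate $f$ over $b_r,\dots,b_1$ in this order, and then over the other coefficients. Since $\ell(Z_0)\le4$, we obtain (12).

**(b)** Take a point $G^*$ of the submanifold in Lemma 6. Define $\theta^*$ by $b_{e,0}=G_e^*$, with all other coefficients zero. This is an interior point of $\Theta_\eta$ whenever $\eta<\min_e|G_e^*|$.

The map $\theta\mapsto G(1;\theta)$ is a submersion at $\theta^*$. So the locally Lipschitz function $\sigma_{\min}(T_{W,U}(1;\theta))$ vanishes on a submanifold of codimension $\kappa$ through $\theta^*$. It is at most $\varepsilon$ on a tube around this submanifold of volume $\gtrsim\varepsilon^\kappa$.

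**(c)** The upper bound is proved as in (a), using the last statement of Lemma 4.

For the lower bound, note that $0$ is interior to $\Theta_0$. The law of $G(1;\theta)$ therefore dominates a positive multiple of Lebesgue measure on a small cube centred at $0\in\mathbb R^E$. We work in this cube.

Take a rooted set $S\subseteq V\setminus W$ with $c(S)=\kappa_0$. By (3), we can select $\kappa_0$ nodes of $R(S)\setminus S$. Fix all entries of $G$ outside their rows. The other $|S|-1$ rows of $(I-G)_{R(S),S}$ annihilate a real unit vector, which we extend by zero to a vector $w$.

For each selected node $v$, the inequality $|\sum_jG_{vj}w_j|\le\varepsilon$ holds for a fraction $\gtrsim\varepsilon$ of the choices of row $v$. All these inequalities thus hold for a fraction $\gtrsim\varepsilon^{\kappa_0}$ of the choices. In that case $w=T_{V,U}x+O(\varepsilon)$, where $x=((I-G)w)_U$. For small $\varepsilon$, this gives $\|x\|\gtrsim1$ and $\|T_{W,U}x\|\lesssim\varepsilon$. Fubini's theorem and a rescaling of $\varepsilon$ finish the proof. ∎

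The index also has a geometric meaning.

**Corollary 1.** *If $1\le\kappa<\infty$, the real constant admissible matrices with $\operatorname{rank}T_{W,U}<|U|$ form a semialgebraic set of codimension exactly $\kappa$ in $\mathbb R^E$.*

*Proof.* By Lemma 6, the codimension is at most $\kappa$. Suppose that the set contained a submanifold of codimension $k<\kappa$. A small closed ball around one of its points is a zero-free set of constant matrices. For the uniform distribution on this ball, the tube argument in (b) gives $\mathbb P(\sigma_{W,U}\le\varepsilon)\gtrsim\varepsilon^k$. This contradicts Theorem 2(a). ∎

## VII. Identifiability and the simplification index

Put $\kappa(\mathcal G):=\min_i\kappa(N_i^+,C)$. By Proposition 1 and the results recalled in Section IV, the graph is generically identifiable exactly when $\kappa(\mathcal G)\ge1$. It is globally identifiable exactly when $\kappa(\mathcal G)=\infty$. We can now solve Problem 1.

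**Theorem 3.** *Let $\mathcal G$ be generically identifiable from $C$, put $\kappa=\kappa(\mathcal G)$, and fix any orders in (2). If $\kappa=\infty$, then $\gamma$ is bounded on every zero-free set. Otherwise, for $t>2$,*
$$t^{-\kappa}\lesssim\mathbb P(\gamma\ge t)\lesssim t^{-\kappa}\log^nt.$$
*The upper bound holds for every bounded density on a zero-free set. The lower bound holds for the uniform distribution on $\Theta_\eta$, for each sufficiently small $\eta>0$. For the latter distributions and $\alpha>0$,*
$$\mathbb E\,\gamma^\alpha<\infty\iff\alpha<\kappa.$$
*The same statements hold for $\gamma_i$ and $\kappa(N_i^+,C)$ whenever $(i,N_i^+)$ is generically identifiable.*

*Proof.* Suppose that $\kappa(N_i^+,C)=\infty$. Then no fort avoids $C$. By Lemma 3(a) over $\mathbb C$, the matrix $T_{C,N_i^+}(z;\theta)$ has full column rank for $|z|=1$ and $\theta$ in a zero-free set. Compactness and Lemma 1 show that $\gamma_i$ is bounded.

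For the other nodes, combine Lemma 1 with Theorem 2, and take the maximum over $i$. The statement on moments follows by integrating the tail bounds. ∎

If modules may vanish on the unit circle, Theorem 2(c) gives the corresponding bounds with exponent $\min_i\kappa_0(N_i^+,C)$, when this is finite.

In Example 1, four measured sinks give $\gamma$ a finite second moment for every $m$, although global identifiability requires $m$ further sensors. With fewer spare sensors, nothing short of global identifiability gives such a guarantee.

**Corollary 2.** *Let $(i,N_i^+)$ be generically but not globally identifiable, and let $\theta$ be uniform on $\Theta_\eta$ with $\eta>0$ sufficiently small. If $|C|=|N_i^+|$, then $\mathbb E\,\gamma_i=\infty$. If $|C|=|N_i^+|+1$, then $\mathbb E\,\gamma_i^2=\infty$.*

*Proof.* Proposition 1 gives $\kappa(N_i^+,C)\le|C|-|N_i^+|+1$. Apply Theorem 3. ∎

Global identifiability was motivated in [3] by networks with repeated components, where exact cancellation can have positive probability. The index bounds this probability too.

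**Proposition 2.** *Let $1\le\kappa=\kappa(N_i^+,C)<\infty$. Draw the modules independently from finite sets of nonzero proper rational functions, with each value having probability at most $\rho$. The probability that $G$ is admissible and $T_{C,V}$ does not determine $G_{\bullet i}$ is at most $4^n\rho^\kappa$.*

*Proof.* We expose rows one at a time, as is customary for random matrices [16]. By (1) and Lemma 3(a), the event implies that $G$ has a response whose support is a fort $S\subseteq V\setminus C$.

Fix $S$, and let $K_k\subseteq\mathbb R(z)^S$ be the kernel of the first $k$ rows of $(I-G)_{R(S),S}$. Call step $k$ *idle* if $K_k=K_{k-1}$ and $K_{k-1}$ contains a vector without zero entries. Given the earlier rows, this has probability at most $\rho$. Indeed, annihilating such a vector prescribes one module of row $k$ in terms of the others.

If a response with support $S$ exists, the dimension drops at most $|S|-1$ times. Hence at least $c(S)\ge\kappa$ steps are idle. There are at most $2^n$ choices of $S$, and at most $2^n$ choices of $\kappa$ steps. ∎

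Finally, we consider the computation of the index. The proof of the next theorem is in Appendix C.

**Theorem 4.** *(a) Suppose that there are $|U|$ vertex-disjoint paths from $U$ to $W$, and fix $k\ge1$. Whether $\kappa(U,W)\le k$ can be decided with $O(n^{k-1})$ minimum-cut computations and runs of the graph simplification process.*

*(b) If $k$ is part of the input, deciding whether $\kappa(\mathcal G)\le k$ is NP-complete, even for generically identifiable acyclic graphs with three layers.*

In particular, finiteness of the mean and of the second moment in Theorem 3 can be checked in polynomial time.

## VIII. Comparison to results based on codimension

Han and Liang [12] consider complex symmetric matrices with a prescribed graph and a free diagonal. For each fort, they determine the codimension of the matrices that have a null vector with that support. Their formula contains a correction for the generic nullity, and their proof uses an incidence variety and independent representatives. Lemma 6 uses the same two devices. In the directed, rooted setting it shows that no correction arises at a minimal fort of least cost, which is why Corollary 1 reduces to a formula about cuts.

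Theorem 2 does not follow from a codimension count. The approach of [8] applies when a condition number is comparable to the inverse distance to the ill-posed set. As emphasized in [9], volumes of sublevel sets can otherwise be dominated by singularities. The following examples show that singularities matter here as well. Both use constant matrices, uniformly distributed on $\Theta_\eta$ with small $\eta>0$.

**Example 3.** A *triangle* from $a$ to $b$ consists of the edges $(a,b)$, $(a,f)$ and $(f,b)$, where $f$ is a new node. Its gain $G_{ba}+G_{bf}G_{fa}$ has a density that is bounded below near zero. Place $m$ triangles in series, and let $U$ and $W$ consist of the first and last node. Then $\kappa=1$, and $T_{W,U}$ is a product of $m$ independent such gains. Hence
$$\mathbb P(\sigma_{W,U}\le\varepsilon)\gtrsim\varepsilon\log^{m-1}(1/\varepsilon).$$
Since $n=2m+1$, a general upper bound must allow a power of the logarithm that grows linearly with $n$.

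**Example 4.** Let $U$ consist of two nodes, both feeding three middle nodes. Join each middle node by a triangle to its own node of $W$. Then $\kappa=2$ and
$$T_{W,U}=\operatorname{diag}(g_1,g_2,g_3)\,H,$$
where the $g_j$ are the triangle gains and $H$ is a $3\times2$ matrix. The function $\det(T_{W,U}^\top T_{W,U})^{1/2}$ vanishes on the same set of codimension two as $\sigma_{W,U}$. It is $O(\varepsilon)$ when all $|g_j|\le\sqrt\varepsilon$, which has probability $\gtrsim\varepsilon^{3/2}$. So this determinant has a tail exponent smaller than the codimension, whereas the smallest singular value has exponent exactly two.

## IX. Conclusions

Generic and global identifiability are the two ends of an integer scale. The position of a network on this scale is set by the smallest cut on which graph simplification fails. This index equals the codimension of the exceptional constant matrices. For the zero-free random networks considered here, it is also the sharp tail exponent of the worst-frequency condition number, whatever the orders of the modules.

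Our estimates concern a fixed graph. We have not determined how their constants grow with its size, nor the exact power of the logarithm for a given graph. Another open problem is to place as few sensors as possible so as to reach a prescribed index.

## Appendix

### A. Proof of Lemma 1

Write $N=N_i^+$ and $\sigma=\sigma_{C,N}$. We have
$$T_{C,N}\Delta_{N,i}=(T_{C,V}\Delta T)(I-G)_{\bullet i}.$$
Hence $\sigma\|\Delta_{\bullet i}\|_\infty\le\|T_{C,V}\Delta T\|_\infty\|I-G\|_\infty$, which is the upper bound.

For the lower bound, let $\sigma$ be attained at $z_0$ by a unit vector $x_0$, chosen real if $z_0=\pm1$. There are real vectors $x',x''$ such that $x(z)=x'+x''z^{-1}$ satisfies $x(z_0)=x_0$. Put
$$p(z)=z^{-2}\Big(1-\tfrac1{16}\big(z+z^{-1}-2\operatorname{Re}z_0\big)^2\Big).$$
This is a real polynomial in $z^{-1}$. On the unit circle $|p|\le1$, with equality exactly at $z_0$ and $\bar z_0$.

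Take $\Delta_{N,i}=p^mx$, and set all other entries of $\Delta$ to zero. Then $\|\Delta_{\bullet i}\|_\infty\ge1$, while
$$\|T_{C,V}\Delta T\|_\infty\le\|p^mT_{C,N}x\|_\infty\|T\|_\infty.$$
The right side tends to $\sigma\|T\|_\infty$ as $m\to\infty$. ∎

### B. Proof of Lemma 5

The claim is immediate for constant $g$. By countable subadditivity, we may assume that $Z$ is a square of side $a$, and prove that the integral is $\lesssim\delta a$.

Let $P$ be the set of finite zeros and poles of $g'$. There are at most $4d$ of them, counted with multiplicity, so
$$|g''(z)/g'(z)|\le4d/\operatorname{dist}(z,P).$$
We use a Whitney decomposition. Cover $Z\setminus P$ by the maximal dyadic subsquares $Q$ with $\operatorname{dist}(Q,P)\ge16d\operatorname{diam}Q$. Unless $Q=Z$, its parent violates this inequality, so $Q$ lies within $O(d\operatorname{diam}Q)$ of $P$. Each generation therefore contains a number of these squares that is bounded in terms of $d$. Consequently $\sum_Q\operatorname{diam}Q\lesssim a$.

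Fix $Q$, let $q=\operatorname{diam}Q$, and put $\lambda=|g'(z_0)|$ for some $z_0\in Q$. On $Q$, the function $\log g'$ differs from its value at $z_0$ by at most $1/4$. Hence $|g'-g'(z_0)|\le\lambda/2$. By convexity,
$$\tfrac12\lambda|z-z'|\le|g(z)-g(z')|\le2\lambda|z-z'|\qquad(z,z'\in Q).$$
The set $\{z\in Q:|g(z)-b|\le\delta\}$ thus has diameter at most $\min(q,4\delta/\lambda)$. It is empty unless $b$ lies in an interval of length $2\delta+2\lambda q$. The contribution of $Q$ to the integral is therefore at most $10\delta q$. Summing over $Q$ and using $\ell(P)=0$ proves the lemma. ∎

### C. Proof of Theorem 4

**(a)** We adapt Razgon's idea of encoding a separator of small excess by a small set of nodes [17].

Since $R(Y)=\bigcup_{j\in Y}R(\{j\})$, the function $c$ is submodular. For $A\subseteq V\setminus W$, it therefore has a largest minimizer $Y_A$ among the sets $A\subseteq Y\subseteq V\setminus W$.

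One minimum-cut computation finds $Y_A$. Join a source to each $j\in V\setminus W$ with capacity one, or with infinite capacity if $j\in A$. Join $j$ with infinite capacity to a second copy of each node of $R(\{j\})$. Join each of these copies to a sink with capacity one. The cheapest cut whose source side contains exactly the original nodes $Y\supseteq A$ has capacity $c(Y)+|V\setminus W|-1$.

We claim that $\kappa\le k$ if and only if, for some $A$ with $|A|\le k-1$, the set $Y_A$ contains a fort and $c(Y_A)\le k$. Sufficiency follows from Lemma 2.

For necessity, let $S\subseteq V\setminus W$ be a fort with $c(S)\le k$. Since $\kappa\ge1$ and $c(\emptyset)=1$, Lemma 2 gives $c(Y_\emptyset)=1$. Start with $A=\emptyset$. While $S\not\subseteq Y_A$, add a node of $S\setminus Y_A$ to $A$. Each addition strictly increases $c(Y_A)$, because $Y_A$ was the largest minimizer. On the other hand, $A\subseteq S$ ensures that $c(Y_A)\le c(S)\le k$. The procedure thus stops after at most $k-1$ additions, which proves the claim.

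Finally, $Y_A$ contains a fort exactly when $U\not\subseteq D(V\setminus Y_A)$. This is decided by one run of the graph simplification process.

**(b)** A node $i$ together with a fort is a certificate, so the problem is in NP.

We reduce from Vertex Cover. Let $H$ be an undirected graph with $n_H$ vertices and $m_H$ edges. The first layer of the network is one node $i$. The second layer, $U=N_i^+$, consists of two nodes $o,o'$ and two nodes $x,x'$ for each vertex $x$ of $H$. The third layer is $C$, and consists of:

- two sinks with in-neighbours $\{o,o'\}$;
- for each vertex $x$, three sinks with in-neighbours $\{x,x'\}$ and one with in-neighbours $\{x,o,o'\}$;
- for each edge $xy$, one sink with in-neighbours $\{o,x,x',y,y'\}$.

A fort avoiding $C$ is a nonempty subset of $U$. The sinks with two in-neighbours force it to contain both or neither member of each pair. Those with three in-neighbours then force it to contain $o$ and $o'$. Those with five force the selected vertices to form a vertex cover $F$ of $H$.

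Conversely, every vertex cover $F$ gives a fort $S$ in this way, and
$$c(S)=(2+3|F|+n_H+m_H)-(2+2|F|)+1=|F|+n_H+m_H+1.$$
The nodes of the second layer have all their out-neighbours measured, so their indices are infinite. Hence $\kappa(\mathcal G)$ equals the minimum size of a vertex cover plus $n_H+m_H+1$. In particular, it is positive, so $\mathcal G$ is generically identifiable. ∎
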